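# Exact Conditions for the Equivalence of Extensions of Partially Defined Boolean Functions with Missing Bits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Boros, Ibaraki and Makino gave sufficient conditions on a class of Boolean functions under which full consistency, robust extendibility and very robust extendibility of incomplete data coincide. We give necessary and sufficient conditions, valid for every class. We then list all classes with this equivalence among those that are closed under substitution of variables and constants and contain $x\oplus y$ or its negation. We also show that the equivalence fails, and full consistency is co-NP-hard, for every class between the threshold and the q-Horn functions. Full consistency is $\Pi_2^p$-complete for unate, renamable Horn and q-Horn functions. For threshold functions it stays co-NP-complete when all missing bits lie in one coordinate.

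## 1 Introduction and definitions

Let $\mathbb B=\{0,1\}$. For a *Boolean function* $f:\mathbb B^n\to\mathbb B$, write $T(f)=f^{-1}(1)$ and $F(f)=f^{-1}(0)$. A *class* is any set of Boolean functions. A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of subsets of $\mathbb B^n$, not necessarily disjoint. A function $f$ is an *extension* of it if $T\subseteq T(f)$ and $F\subseteq F(f)$.

When some entries of the data are unknown, we mark them by $*$. A pair $(\tilde T,\tilde F)$ of subsets of $\{0,1,*\}^n$ is a *pdBf with missing bits* (pBmb). One may ask that every way of filling in the entries admit an extension in a class $\mathcal C$, that one member of $\mathcal C$ serve for all of them, or that such a member be verifiable term by term. Boros, Ibaraki and Makino [4] showed that these requirements coincide for several families of classes and differ for some others. They also proved that testing the first is co-NP-complete for threshold functions.

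We strengthen both results. Theorems 1 and 2 characterize the equivalences for arbitrary classes. Theorem 3, the principal result, treats classes that are closed under substitution and contain $x\oplus y$ or its negation. Among these, the three requirements coincide exactly for the class of all functions, the quadratic, Horn and reverse Horn classes, and two chains of implicative hitting set classes. Theorems 4–6 extend the non-equivalence and hardness results.

## 2 Extensions of pBmbs

For $a\in\{0,1,*\}^n$, let $B(a)$ be the subcube obtained by filling in its missing bits in all ways. A *completion* of $(\tilde T,\tilde F)$ replaces each vector $a$, independently, by a point of $B(a)$.

A *robust extension* is a function equal to 1 on $B(a)$ for all $a\in\tilde T$ and to 0 on $B(b)$ for all $b\in\tilde F$. A *robust term* is a conjunction of literals equal to 1 on $B(a)$ for some $a\in\tilde T$ and to 0 on $B(b)$ for all $b\in\tilde F$. A robust extension is *very robust* if it is a disjunction of robust terms. Each of the following problems takes a pBmb as input.

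> **Problem FC($\mathcal C$).** Is it *fully consistent* with $\mathcal C$, that is, does every completion have an extension in $\mathcal C$?
>
> **Problem RE($\mathcal C$).** Does $\mathcal C$ contain a robust extension?
>
> **Problem VR($\mathcal C$).** Does $\mathcal C$ contain a very robust extension?

Two problems are *equivalent* if they have the same yes-instances. Every yes-instance of VR is one of RE, and every yes-instance of RE is one of FC.

The closest earlier work is [4], whose theorems we number as in the technical report. Its Theorems 1, 2, 3 and 7 prove that FC($\mathcal C$) and RE($\mathcal C$) are equivalent in four cases:

1. $\mathcal C$ is closed under conjunction and disjunction.
2. All members of $\mathcal C$ are monotone for one partial order in which every subcube has a least and a greatest element.
3. $\mathcal C$ is a DNF-class, as defined below.
4. $\mathcal C$ is characterized by a basis in the sense of monotone theory. Such a class is closed under conjunction.

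Its Theorem 5 treats self-dual and related classes, and its Theorem 8 shows that RE and VR are equivalent for minor closed classes.

The complexity of RE is studied in [3], and a recent SMT approach to subcube specifications appears in [8]. For linear inequalities with real interval coefficients, an analogue of the equivalence of FC and RE is due to Rohn and Kreslová [11].

## 3 Classes of Boolean functions

We regard a *term* as a set of literals without a complementary pair. Thus $p\subseteq t$ means that $p$ is a subterm of $t$, while $\le$ compares functions pointwise. The empty term is 1 and the empty disjunction is 0. A term has *type* $(i,j)$ if it has $i$ positive and $j$ negative literals. It is *mixed* if $i,j\ge1$, and an *arc* if $i=j=1$. The letter $e$ always denotes an arc.

An *implicant* of $f$ is a term $t\le f$. It is *prime* if no proper subterm is an implicant, and we then call it a *prime* of $f$. If $g\le H$, every prime of $g$ contains a prime of $H$, and a prime of $H$ that is an implicant of $g$ is a prime of $g$.

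The *consensus* of $xA$ and $\bar xB$ is $AB$, provided this is a term. Repeated consensus produces all primes of a disjunctive normal form (DNF) [9]. Following [4], a *minor* of $f$ is a disjunction of some of its primes, and a class is *minor closed* if it contains all minors of its members.

A *DNF-class* consists of all disjunctions of terms from a given family. We need the following ones.

| Class | Allowed terms |
|---|---|
| $\mathcal C_{all}$ | all terms |
| $\mathcal C_{2\text{-}DNF}$ | at most two literals |
| $\mathcal C_{Horn}$ | at most one negative literal |
| $\mathcal C_{rev\text{-}Horn}$ | at most one positive literal |
| $\mathcal I_k^+$, $1\le k\le\infty$ | subterms of arcs, and positive terms of degree at most $k$ |
| $\mathcal I_k^-$, $1\le k\le\infty$ | subterms of arcs, and negative terms of degree at most $k$ |

*Table 1. These families are familiar, in clause form, from the theory of Boolean co-clones [5]. The last two rows are the implicative hitting set classes.*

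A class is *closed under substitution* if it is preserved by adding or deleting dummy variables and by replacing variables with constants or with variables, not necessarily distinct (cf. [6]). We write $f+f'$ for the disjunction of copies of $f$ and $f'$ on disjoint variables, called their *sum*, and $mt$ for the sum of $m$ copies of $t$. If neither summand is 1, the primes of $f+f'$ are those of the summands.

A function is *threshold* if its true points are the Boolean solutions of one linear inequality. It is *unate* (resp., *renamable Horn*) if complementing some variables makes it positive (resp., Horn). It is *q-Horn* [1] if it has a DNF and nonnegative literal weights $\beta$, with $\beta(x)+\beta(\bar x)=1$, under which each term weighs at most 1.

For fixed $0<\varepsilon<1$, let $\mathcal R_\varepsilon$ consist of the functions that, after complementing some variables, have a DNF with at most $\max\{2,N^{1-\varepsilon}\}$ negative literals per term. Here $N$ is the number of variables. Then
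$$\mathcal C_{TH}\subseteq\mathcal C_{unate}\subseteq\mathcal C_{r\text{-}Horn}\subseteq\mathcal C_{q\text{-}Horn}\subseteq\mathcal R_\varepsilon .$$
For the last inclusion, complement variables so that every negative literal weighs at least $1/2$.

## 4 Equivalence of RE($\mathcal C$) and FC($\mathcal C$)

Call a pdBf an *obstruction* if it has no extension in $\mathcal C$. Let $[u,v]$ be the smallest subcube containing $u$ and $v$. We say that $\mathcal C$ has the *merging property* if, whenever $(T\cup\{u,v\},F)$ is an obstruction, so is $(T\cup\{w\},F)$ for some $w\in[u,v]$, and likewise for two false points.

**Theorem 1** *For every class $\mathcal C$, problems RE($\mathcal C$) and FC($\mathcal C$) are equivalent if and only if $\mathcal C$ has the merging property.*

**Proof.** Assume the equivalence, and suppose that $(T\cup\{w\},F)$ has an extension in $\mathcal C$ for each $w\in[u,v]$. Choose $a$ with $B(a)=[u,v]$. Then $(T\cup\{a\},F)$ is fully consistent, and its robust extension extends $(T\cup\{u,v\},F)$. False points are treated in the same way.

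Conversely, assume the merging property and take a pBmb with no robust extension in $\mathcal C$. Replace each vector $a$ by the list of all points of $B(a)$. The listed points form an obstruction. While the list of some $a$ has two entries $u,v$, replace them by a point of $[u,v]\subseteq B(a)$ that preserves the obstruction, leaving all other entries in place. The process ends with one entry per list, that is, with a completion that is an obstruction. □

Cases 1–3 of Section 2 follow quickly. In case 1, every obstruction contains one with at most one point of each label, so $w\in\{u,v\}$ works. In case 2, take the least element of $[u,v]$ for true points and the greatest for false points. In case 3, an obstruction has a true point $a$ that no allowed term separates from the false points. Keep $a$ when merging true points, and merge false points $u,v$ into the coordinatewise majority of $a,u,v$.

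The criterion also gives new cases. Each class below contains both $x$ and $\bar x$ and is closed under neither disjunction nor conjunction, so cases 1–4 do not apply. A *1-decision list* [10] is a sequence of rules "if this literal is true, output this value", followed by a default value.

**Corollary 1** *RE and FC are equivalent for 1-decision lists, and for the class $\mathcal W$ of functions that are positive in all but at most one variable.*

**Proof.** A pdBf has no 1-decision list exactly when some nonempty $T'\subseteq T$ and $F'\subseteq F$ span the same subcube. Indeed, a literal true somewhere on that subcube is true at points of both sets, so the first rule meeting it errs. If there are no such sets, Rivest's greedy procedure [10] always finds a next rule.

Let $u,v\in T'$ be distinct; if $T'$ omits one of them, keep the other. If $T'=\{u,v\}$, take $w\in F'$. Otherwise take a third point $z\in T'$, and let $w\in[u,v]$ differ from $z$ wherever $u$ and $v$ differ. The spanned subcube is unchanged. False points are symmetric.

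A pdBf is an obstruction for $\mathcal W$ exactly when, for each $j$, there are $a\in T$ and $b\in F$ with $a\le b$ and $a_j=b_j$. To merge true points $u,v$, let $F'$ be the set of false points above $u$ or $v$. If $F'$ is empty, take $w=u$. Otherwise put $w_j=u_j$ where $u_j=v_j$, and $w_j=\min_{b\in F'}b_j$ elsewhere. Then $w\le b$ for all $b\in F'$, and each coordinate witnessed by $u$ or $v$ is witnessed by $w$. False points follow by duality. □

## 5 Very robust extensions

The sufficient condition of [4, Theorem 8] is also necessary.

**Theorem 2** *For every class $\mathcal C$, problems VR($\mathcal C$) and RE($\mathcal C$) are equivalent if and only if $\mathcal C$ is minor closed.*

**Proof.** Sufficiency is proved in [4]: from a robust extension, keep one prime covering $B(a)$ for each $a\in\tilde T$.

For necessity, let $P$ be a set of primes of $f\in\mathcal C$. Let $\tilde T$ describe their subcubes, and let $\tilde F=F(f)$. Then $f$ is a robust extension. A robust term is an implicant of $f$ contained in a member of $P$, so it equals that member. The only very robust extension is therefore $\bigvee P$. □

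We now determine the classes in which all three problems are equivalent, assuming closure under substitution and the presence of $x\oplus y$ or its negation. The main task is to show that such a class must be closed under disjunction.

### 5.1 Stable classes

Call $\mathcal C$ *stable* if it is closed under substitution, is minor closed, and contains a robust extension of every fully consistent pBmb that has a false vector without missing bits. The last restriction makes stability inherited in Lemma 2.

**Lemma 1** *Let $\mathcal C$ be stable, let $h_1,\dots,h_r\in\mathcal C$, and put $G=\bigwedge h_i$ and $H=\bigvee h_i$. Assume $H\ne1$, and let $q$ be a term.*

*(a) If $q\le H$, some $g\in\mathcal C$ satisfies $G\vee q\le g\le H$.*

*(b) If $qG=0$, some $g\in\mathcal C$ satisfies $G\le g\le H$ and $qg=0$.*

**Proof.** Add the subcube of $q$ to $(T(G),F(H))$, as a true vector in (a) and as a false vector in (b). Every completion is extended by some $h_i$. Let $g$ be a robust extension. □

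**Lemma 2** *If $\mathcal C$ is stable and $t\in\mathcal C$ is a nonempty term, then $\mathcal C_t=\{f: t+f\in\mathcal C\}$ is stable.*

**Proof.** Closure under substitution is clear. Minor closure follows from the description of the primes of a sum, and from $0\in\mathcal C_t$ when $f=1$.

Let $(\tilde T,\tilde F)$ be fully consistent with $\mathcal C_t$, and let $b_0\in\tilde F$ have no missing bits. Append coordinates for the variables of $t$, and fix $z_0\in F(t)$. Take as true vectors the subcube of $t$ and all $(a,*,\dots,*)$ with $a\in\tilde T$. Take as false vectors all $(b,z_0)$ with $b\in\tilde F$ and all $(b_0,z)$ with $z\in F(t)$.

Every completion has an extension $t+f\in\mathcal C$, so there is a robust extension $g\in\mathcal C$. The points $(b_0,z)$ show that $t$ is a prime of $g$. For each $a\in\tilde T$, choose a prime $p_a$ of $g$ covering $B(a,*,\dots,*)$. It uses no variable of $t$. Then $\bigvee p_a$ belongs to $\mathcal C_t$ and is a robust extension of $(\tilde T,\tilde F)$. □

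**Lemma 3** *Let $\mathcal C$ be stable and contain $x\oplus y$ or its negation. Then the terms in $\mathcal C$ form one of the families of Table 1, and $2e\in\mathcal C$.*

**Proof.** The terms in $\mathcal C$ are closed under taking subterms. Suppose $xA,\bar xB\in\mathcal C$, where $A$ and $B$ have disjoint variables and $AB$ is nonempty. As $AB$ is a prime of $xA\vee\bar xB$, Lemma 1(a) gives $AB\in\mathcal C$. Thus types $(i,j)$ and $(i',j')$ with $i,j'\ge1$ yield type $(i+i'-1,j+j'-1)$.

The class contains arcs. An arc is a minor of $x\oplus y$, while $xy\vee\bar x\bar y$ supplies types $(2,0)$ and $(0,2)$, and hence all terms of degree two.

Type $(2,1)$ yields all Horn terms. Together with $(0,2)$, it yields $(1,2)$ and then all terms. The situation for $(1,2)$ is symmetric. If neither $(2,1)$ nor $(1,2)$ occurs, all mixed terms are arcs. In that case, if both $(2,0)$ and $(0,2)$ occur, the rule excludes $(3,0)$ and $(0,3)$, giving the quadratic family. Otherwise we get the family of some $\mathcal I_k^\pm$.

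Next consider
$$\tilde T=\{(1,0,*,*),\ (*,*,1,0)\},\qquad \tilde F=\{(0,0,0,0),\ (1,1,1,1)\}.$$
Complete the true vectors to $a,a'$ and look at the four columns $(a_i,a'_i)$. If column $i$ is $11$ and column $j$ is $00$, then $x_i\bar x_j$ is an extension. Suppose that $11$ and $00$ do not both occur. Then each of the halves $\{1,2\}$ and $\{3,4\}$ has a column in $\{10,01\}$. Both $10$ and $01$ occur, since neither $a$ nor $a'$ is constant. So $x_i\oplus x_j$ is an extension for some $i\le2<j$.

If $x\oplus y\in\mathcal C$, this pBmb therefore has a robust extension in $\mathcal C$. The extension vanishes at both constant points, so $x_1\bar x_2$ and $x_3\bar x_4$ are primes of it. Hence $2e\in\mathcal C$. If $\mathcal C$ contains the negation of $x\oplus y$, use the same argument with coordinates 3 and 4 complemented. □

**Lemma 4** *Let $\mathcal C$ be stable, let $D,D'$ be nonempty sums of nonempty terms, and let $t$ be a term of $D$. If $D$ and $D'+e$ belong to $\mathcal C$, then so does $D+t$ or $D'+t$.*

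**Proof.** Write $t=\ell_1\cdots\ell_k$, and let $q=\ell'_1\cdots\ell'_k$ be a copy on new variables. Put $D_0=D$, and let $D_1,\dots,D_k$ be copies of $D'$ on further disjoint variables. Define
$$h_0=D_0,\qquad h_i=D_i\vee\ell'_i\bar\ell_i\quad(1\le i\le k).$$
These belong to $\mathcal C$, and $q\le H=\bigvee h_i$. For any $i$, we can make $H$ vanish by falsifying $\ell_i$ and $\ell'_i$, satisfying all other $\ell_j$ and $\ell'_j$, and falsifying the remaining terms. Hence $H\neq1$ and $q$ is a prime of $H$. Take $g$ from Lemma 1(a).

Choose a term $d_i$ of each $D_i$. The product $d_0\cdots d_k$ is an implicant of $g$, so it contains a prime of $g$. That prime contains some $d_i$, as one sees by making all $\ell'_j$ false. Let $\Pi$ be the set of primes obtained from all choices.

For some $i$, every term $d$ of $D_i$ lies in some $p_d\in\Pi$. Otherwise, choosing an exceptional term from each $D_i$ would contradict the preceding paragraph. In the minor $q\vee\bigvee_d p_d$, make all literals of the $D_j$ with $j\ne i$ true. The result is $D_i+t$. □

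### 5.2 Sums of arcs

**Lemma 5** *A stable class containing $2e$ contains $3e$.*

**Proof.** Identifying variables in $2e$ gives $x\oplus y$, so Lemma 3 applies to $\mathcal C$. By Lemmas 2 and 3, it is also enough to find in $\mathcal C$ the sum of $e$ with $x\oplus y$ or with its negation.

**Case 1: $\mathcal C$ contains all terms.** Let $t$ be mixed. Lemma 4 with $D=t$ and $D'=e$ gives $2t$ or $t+e$, and hence $t+e\in\mathcal C$. A second application, with $D=D'=t$, gives $2t\in\mathcal C$. Thus $\mathcal C$ contains every sum of two terms.

For $\sigma\in\mathbb B^2$, let $s_\sigma$ be the term in $x_1,x_2$ that is true only at $\sigma$. Take terms $d_\sigma$ of type $(3,3)$ and arcs $c_\sigma$, all on disjoint new variables. Apply Lemma 1(a) to
$$h_\sigma=d_\sigma\vee s_\sigma c_\sigma,\qquad q=\bigwedge_\sigma c_\sigma .$$
The term $q$ is a prime of $H$, and so of the resulting $g$. Choose primes of $g$ with
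$$p_0\subseteq\bigwedge_\tau d_\tau,\qquad p_\sigma\subseteq s_\sigma c_\sigma\bigwedge_{\tau\ne\sigma}d_\tau .$$
Since $g\le H$, the term $p_0$ contains some $d_\tau$, and $p_\sigma$ contains $s_\sigma$ or some $d_\tau$. Put $p'_\sigma=p_\sigma\setminus c_\sigma$.

Call a pair of terms $(p,p')$ *good* if $|p'\setminus p|\ge2$ and $p$ has two positive and two negative literals on variables absent from $p'$. Let $J$ be the nonempty set of those $\sigma$ with $|p_0\cap d_\sigma|\ge5$.

If $|p'_\sigma\setminus p_0|\ge2$ for some $\sigma\in J$, then $(p_0,p'_\sigma)$ is good. Otherwise choose $\sigma\in J$ minimizing $|p'_\sigma|$. Now $p'_\sigma$ cannot contain $s_\sigma$, so it contains some $d_\tau$, and $\tau\in J$. The term $p'_\tau$ has no variable of $d_\tau$. Minimality gives
$$|p'_\tau\setminus p'_\sigma|\ge|p'_\sigma\setminus p'_\tau|\ge6,$$
so $(p'_\sigma,p'_\tau)$ is good.

Take the disjunction of $q$ and the two primes behind the good pair $(p,p')$. Make three of the four arcs $c_\sigma$ true, including those that meet these two primes. This gives $e+(p\vee p')\in\mathcal C$.

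Make the common literals of $p$ and $p'$ true. If the rest of $p'$ is mixed, substitute $y$ for each variable positive in $p'$ or negative in $p$, and $z$ for the other variables of these terms. Then $p\vee p'$ becomes $y\oplus z$.

If the rest of $p'$ is positive, make the positive literals of $p$ true. Map the remaining variables to $\{y,z\}$ so that both values are taken on $p'$, and both on the two negative literals of $p$ whose variables are absent from $p'$. This gives $yz\vee\bar y\bar z$. The negative case is symmetric.

**Case 2: some term is not in $\mathcal C$.** By Lemma 3, types $(2,1)$ and $(1,2)$ do not both occur. Complementing all variables preserves stability and arcs, so assume that $(1,2)$ does not occur. Every function $H$ below vanishes at both constant points. Consequently every prime of the corresponding $g$ is mixed, and has *exactly one negative literal*.

In this case $a,b,c,u,v,w,x,y,z$ denote distinct variables, and $e=u\bar v$, $e'=w\bar z$. Apply Lemma 1(a) to
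$$h_1=e\vee a\bar x,\qquad h_2=e'\vee x\bar b,\qquad q=a\bar b .$$
The primes of $H$ are these five arcs. The implicants $ee'$, $a\bar xe'$ and $x\bar be$ of $g$ therefore contain primes
$$p_0\in\{e,ew,e',e'u\},\quad p_1\in\{a\bar x,a\bar xw,e',e'a\},\quad p_2\in\{x\bar b,x\bar bu,e,ex\}.$$

If $p_1=e'$ and $p_2=e$, then $p_1\vee p_2\vee q$ is $3e$. If only $p_1=e'$, we may choose $p_0=e'$, and if only $p_2=e$, we may choose $p_0=e$. So we may assume that either $e\subseteq p_0$ and $a\in p_1$, or $e'\subseteq p_0$ and $x\in p_2$.

In the first situation set $w=1$ in $p_0\vee p_1\vee q$. In the second set $u=1$ in $p_0\vee p_2\vee q$. Up to the names of variables, we obtain $3e$ or one of
$$f_1=e\vee a\bar b\vee x\bar b,\qquad f_2=e\vee a\bar b\vee a\bar x .$$

*Suppose $f_1\in\mathcal C$.* Apply Lemma 1(b) to $h_1=f_1$, $h_2=e'\vee c\bar x$ and $q=\bar a\bar b\,c\,v\,z$. This is allowed, since $h_1=x$ and $h_2=\bar x$ on the subcube of $q$. The primes of $H$ are the terms of $h_1,h_2$ and $c\bar b$.

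Every prime of $g$ conflicts with $q$. Primes inside the implicants $ec\bar x$, $e'x\bar b$ and $a\bar bc\bar x$ must therefore contain $\bar v$, $\bar z$ and $a$, respectively. They lie in
$$\{e,ec\},\qquad\{e',e'x\},\qquad\{a\bar b,\ ac\bar b,\ ac\bar x\}.$$
Take their disjunction and set $c=1$. If the result is $e\vee e'x\vee a\bar x$, the substitution $w=1$, $a=z$ gives $e+(x\oplus z)$. Each other result gives $3e$, after setting $x=1$ if $e'x$ occurs.

*Suppose $f_2\in\mathcal C$.* More generally, suppose $h_1=e\vee ad\vee a\bar x\in\mathcal C$, where $d$ is $\bar b$ or $y\bar b$. Apply Lemma 1(b) with $h_2=e'\vee x\bar c$ and $q=a\,b\,\bar c\,v\,z$. On this subcube $h_1=\bar x$ and $h_2=x$. The primes of $H$ are the terms of $h_1,h_2$ and $a\bar c$.

Primes of $g$ inside $ex\bar c$, $e'a\bar x$ and $adx\bar c$ must contain $\bar v$, $\bar z$ and $\bar b$, respectively. They lie in
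$$\{e,ex\},\qquad\{e',ae'\},\qquad\{ad,adx\}.$$
Take their disjunction and set $x=1$. If $d=y\bar b$, setting $a=1$ gives $3e$. If $d=\bar b$, we have $3e$ or $e\vee ae'\vee a\bar b$. The latter is a copy of $h_1$ with $d=y\bar b$, which has just been settled. □

### 5.3 The classification

**Theorem 3** *Let $\mathcal C$ be closed under substitution and contain $x\oplus y$ or its negation. Then FC($\mathcal C$), RE($\mathcal C$) and VR($\mathcal C$) are equivalent if and only if $\mathcal C$ is one of*
$$\mathcal C_{all},\quad \mathcal C_{2\text{-}DNF},\quad \mathcal C_{Horn},\quad \mathcal C_{rev\text{-}Horn},\quad \mathcal I_k^+,\quad \mathcal I_k^-\qquad(1\le k\le\infty).$$

**Proof.** The listed classes are DNF-classes whose term families are closed under consensus. They are thus minor closed, and the equivalence follows from [4, Theorems 3 and 8].

Conversely, assume the equivalence. By Theorem 2, $\mathcal C$ is stable. By Lemma 3, its terms form a family of Table 1, and each member of $\mathcal C$ is a disjunction of such terms, namely its primes. It remains to show that every sum of nonempty terms of $\mathcal C$ belongs to $\mathcal C$. Identifying variables then gives all disjunctions.

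Every stable class $\mathcal D$ containing $2e$ contains $me$ for all $m$. Indeed, $\mathcal D_e$ is stable and contains $2e$ by Lemmas 2 and 5. The assertion for $m$, applied to $\mathcal D_e$, gives the assertion for $m+1$.

Next, $mt\in\mathcal C$ for every nonempty term $t\in\mathcal C$ and every $m$. Otherwise let $r\ge1$ be the largest integer with $rt\in\mathcal C$. Lemma 4 with $D=rt$ shows that, for $j\ge0$ and $m\ge1$,
$$jt+(m+1)e\in\mathcal C\ \Longrightarrow\ (j+1)t+me\in\mathcal C .$$
Starting from $(r+2)e$, we reach $(r+1)t+e$. Its minor $(r+1)t$ gives a contradiction.

For the families of $\mathcal C_{all}$, $\mathcal C_{Horn}$, $\mathcal C_{rev\text{-}Horn}$ and $\mathcal I_1^\pm$, any finitely many terms are subterms of copies of a single allowed term. These cases are finished.

For the other families, consider $h_1=D_1+xA$ and $h_2=D_2+\bar xB$ in $\mathcal C$. Here $D_1,D_2$ are sums of nonempty terms, $A,B$ are nonempty terms, and $x$ is the only shared variable. Choose a literal $\ell_d$ in each term $d$ of $D_1$ and $D_2$. Apply Lemma 1(b) with $q=AB\bigwedge_d\bar\ell_d$.

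Put $r_d=\bar xB$ for $d$ in $D_1$, and $r_d=xA$ for $d$ in $D_2$. The implicant $d\,r_d$ of $g$ contains a prime $p_d$. This prime contains $\ell_d$, because it conflicts with $q$. It contains $d$ or $r_d$, because $g\le H$. Hence
$$d\subseteq p_d\quad\text{or}\quad \ell_d\,r_d\subseteq p_d. \tag{1}$$

For the quadratic family, with all terms of degree two, (1) forces $p_d=d$. So $D_1+D_2\in\mathcal C$. Combining $(m+1)(uv)$ with $(m+2)e$ gives $m(uv)+(m+1)e$. Combining this with $(m+1)(\bar u\bar v)$ gives $m(uv)+me+m(\bar u\bar v)$, as required.

For the family of $\mathcal I_k^+$ with $k\ge2$, take $h_1=(m+1)t$, where $t$ is any allowed positive term of degree at least two. Take $h_2=(m+1)e$, and let $\ell_d$ be the negative literal of each arc $d$. The only mixed terms in $\mathcal C$ are arcs. So (1) gives $p_d=d$ for $d$ in $D_2$, and $p_d\in\{d,dB\}$ for $d$ in $D_1$. Making $B$ true gives $mt+me\in\mathcal C$. The case of $\mathcal I_k^-$ is symmetric. □

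The hypothesis on $x\oplus y$ cannot be weakened to the presence of a non-unate function. The class $\mathcal W$ is closed under substitution and minors, and contains $\bar xy\vee xz$. All three problems are equivalent for it by Corollary 1 and Theorem 2, yet it is not closed under disjunction.

## 6 Cases of non-equivalence

For classes that treat 0 and 1 alike, the weaker hypothesis does suffice.

**Corollary 2** *Let $\mathcal C$ be closed under substitution and under complementing a variable, and let it contain a non-unate function. Then FC($\mathcal C$), RE($\mathcal C$) and VR($\mathcal C$) are equivalent if and only if $\mathcal C$ is $\mathcal C_{2\text{-}DNF}$ or $\mathcal C_{all}$.*

**Proof.** A non-unate $f$ has a variable $x$ and assignments $\alpha,\beta$ with $f(x,\alpha)=x$ and $f(x,\beta)=\bar x$. Replace each other variable by a constant, $y$ or $\bar y$, so that $y=0$ gives $\alpha$ and $y=1$ gives $\beta$. The result is $x\oplus y$. Only the two stated classes of Theorem 3 are closed under complementing a variable. □

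Separate examples in [4] distinguish FC from RE for threshold, unate and renamable Horn functions. We give one construction for a whole interval of classes. Encoding a clause by a true and a false vector is a standard device for extension problems (cf. [2]). Here a missing bit selects between two clauses.

A *choice system* consists of $m\ge1$ pairs of clauses $(c_g^0,c_g^1)$ on $n$ variables, such that no $c_g^0\cup c_g^1$ contains complementary literals. An ordinary clause $c$ is entered as $(c,c)$. For $\sigma\in\mathbb B^m$, put $\Phi_\sigma=\bigwedge_g c_g^{\sigma_g}$.

Fix $\varepsilon$, and let $L=(2m(n+2m)+1)^{\lceil1/\varepsilon\rceil}$. Use $N=Ln+2m$ coordinates: $L$ copies of the variables, *tags* $\tau_g$ and *switches* $s_g$. Define a pBmb as follows.

- For each $g$ there is a true vector $a_g$. It has $\tau_g=1$ and $s_g=*$, and its other tags and switches are 0. In every copy it carries a fixed assignment that makes all literals of $c_g^0\cup c_g^1$ true. Write $a_g^\delta$ for its completion with $s_g=\delta$.
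- For each $g$, $\delta\in\mathbb B$ and $1\le i\le L$ there is a false vector $b_{g,\delta,i}$. It arises from $a_g^\delta$ by flipping the variables of $c_g^\delta$ in copy $i$.

The size is polynomial for fixed $\varepsilon$. Each vector and each coordinate has at most one missing bit, and the completions correspond to the vectors $\sigma$.

Given real weights $w_j$, assign the weight $w_j$ to $x_j$ and $-w_j$ to $\bar x_j$. The weight of a clause is the sum over its literals.

**Lemma 6** *(a) If $f\in\mathcal R_\varepsilon$ vanishes on all false vectors, the clauses $c_g^\delta$ with $f(a_g^\delta)=1$ are simultaneously satisfiable.*

*(b) If $\Phi_\sigma$ is satisfiable, completion $\sigma$ has a unate extension.*

*(c) If some weights make every clause of $\Phi_\sigma$ positive, completion $\sigma$ has a threshold extension.*

**Proof.** (a) Let $k=\max\{2,N^{1-\varepsilon}\}$. Then $k\le(n+2m)L^{1-\varepsilon}$, so $L>2mk$. Fix a renaming and a DNF witnessing $f\in\mathcal R_\varepsilon$. In each copy, consider the assignment whose true literals are those that the renaming makes positive.

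If the clauses were unsatisfiable, one of them, say $c_g^\delta$, would be false in more than $k$ copies. A term of the DNF covering $a_g^\delta$ excludes every $b_{g,\delta,i}$, so it contains a literal of $c_g^\delta$ from each copy. After renaming it has more than $k$ negative literals, a contradiction.

(b) Fix a satisfying assignment and a true literal $\ell_g$ of each $c_g^{\sigma_g}$. Let $t_g$ be the conjunction of $\tau_g$, the literal expressing $s_g=\sigma_g$, and all $L$ copies of $\ell_g$. Then $\bigvee_g t_g$ is a unate extension.

(c) Use the given weights in each copy. Give $s_g$ the weight $M(2\sigma_g-1)$, where $M>\sum_j|w_j|$. Choose the weight of $\tau_g$ so that the resulting linear form is 0 at $a_g^{\sigma_g}$. At $b_{g,\sigma_g,i}$ the form equals minus the weight of $c_g^{\sigma_g}$. At $b_{g,1-\sigma_g,i}$ it is at most $-M+\sum_j|w_j|$. Both values are negative. □

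**Theorem 4** *If $\mathcal C_{TH}\subseteq\mathcal C\subseteq\mathcal R_\varepsilon$ for some $0<\varepsilon<1$, then FC($\mathcal C$) and RE($\mathcal C$) are not equivalent.*

**Proof.** Let $\psi=K_1\wedge\dots\wedge K_q$ be a CNF in variables $y_i$. Introduce a variable $[\ell]$ for each literal and a variable $[K_j]$ for each clause. Form a choice system from the pairs of unit clauses $([\bar y_i],[y_i])$ and the ordinary clauses
$$\overline{[\ell]}\vee[K_j]\quad(\ell\in K_j),\qquad\qquad \bigvee_j\overline{[K_j]} .$$
Each $\sigma$ selects an assignment of the $y_i$. If it satisfies $\psi$, then $\Phi_\sigma$ forces every $[K_j]$ and is unsatisfiable. By Lemma 6(a), that completion has no extension in $\mathcal R_\varepsilon$.

If the assignment falsifies $K_j$, give $[\ell]$ weight 1 when $\ell$ is true and $-2q-1$ otherwise. Give $[K_j]$ weight $-2q$, and each other $[K_h]$ weight 2. Every clause of $\Phi_\sigma$ then has positive weight, so Lemma 6(c) applies. Therefore
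$$\text{the pBmb is fully consistent with }\mathcal C\iff\psi\text{ is unsatisfiable}. \tag{2}$$

Now take $\psi=y\wedge\bar y$. The pBmb is fully consistent. By Lemma 6(a), a robust extension in $\mathcal C$ would make all clauses simultaneously satisfiable, including both $[y]$ and $[\bar y]$. This is impossible. □

## 7 Complexity of FC($\mathcal C$)

Theorem 10 of [4] states that FC($\mathcal C_{TH}$) is co-NP-complete with at most one missing bit per vector. We extend it first to other classes.

**Theorem 5** *Fix $0<\varepsilon<1$. The following hold even with at most one missing bit in each vector and in each coordinate.*

*(a) If $\mathcal C_{TH}\subseteq\mathcal C\subseteq\mathcal R_\varepsilon$, then FC($\mathcal C$) is co-NP-hard.*

*(b) If $\mathcal C_{unate}\subseteq\mathcal C\subseteq\mathcal R_\varepsilon$, then FC($\mathcal C$) is $\Pi_2^p$-hard. It is $\Pi_2^p$-complete for unate, renamable Horn and q-Horn functions.*

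**Proof.** Part (a) follows from (2).

For (b), deciding $\forall y\,\exists z\,\varphi(y,z)$ for a CNF $\varphi$ is $\Pi_2^p$-complete [12]. Delete tautological clauses. Use the pairs $([\bar y_i],[y_i])$, the ordinary clauses $\overline{[\ell]}\vee\ell$ for all $y$-literals $\ell$, and the clauses of $\varphi$. Then $\Phi_\sigma$ is satisfiable exactly when the selected value of $y$ extends to a model of $\varphi$. By Lemma 6(a) and (b), the pBmb is fully consistent with $\mathcal C$ exactly when the sentence is true.

For the three named classes, deleting terms from a witnessing DNF preserves membership. An extension of a completion can therefore be guessed with one term per true vector, together with its renaming or literal weights. So FC belongs to $\Pi_2^p$. □

The reduction in [4] spreads the missing bits over many coordinates. One coordinate is enough.

**Theorem 6** *FC($\mathcal C_{TH}$) is co-NP-complete even if all missing bits lie in a single coordinate and all false vectors are complete.*

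**Proof.** Membership follows by guessing a completion and using linear programming, as in [4].

We reduce from the NP-complete problem Subset Sum [7]. Given positive integers $s_0,\dots,s_p<2^{r+1}$, it asks whether $\sum_{i\ge1}\alpha_is_i=s_0$ for some $\alpha\in\mathbb B^p$. Write $s_i=\sum_{j\in J_i}2^j$, and consider the homogeneous system
$$\lambda'_j=\lambda_j,\qquad \lambda_{j+1}=\lambda_j+\lambda'_j\qquad(0\le j<r),$$
$$\mu_i=\sum_{j\in J_i}\lambda_j\quad(0\le i\le p),\qquad\qquad \sum_{i\ge1}\alpha_i\mu_i-\mu_0=0 .$$
The equations before the last force $\lambda_j=2^j\lambda_0$ and $\mu_i=s_i\lambda_0$. So a nonzero nonnegative solution exists exactly when $\alpha$ solves the instance.

Let $M_\alpha$ be the coefficient matrix, with one row per unknown and one column per equation. Its entries lie in $\{0,\pm1\}$. Gordan's theorem says that $M_\alpha w>0$ is solvable if and only if no nonzero $y\ge0$ satisfies $y^{T}M_\alpha=0$.

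Write each row as $c=c^+-c^-$, using its positive and negative parts, and give it a private tag coordinate. Create a true vector $c^+$ and a false vector $c^-$, both with this tag equal to 1 and all other tags 0.

A threshold extension yields $c\cdot w>0$ for every row, by subtraction. Conversely, given such a $w$, the tag weights $-c^+\cdot w$ and the threshold 0 define an extension.

Each $\alpha_i$ occurs once, in a true vector, in the coordinate of the last equation. Replace these entries by $*$. The resulting pBmb is fully consistent exactly when the Subset Sum instance has no solution. □

## 8 Conclusion

The three extension problems are equivalent exactly for the minor closed classes with the merging property. Among classes that are closed under substitution and contain $x\oplus y$ or its negation, these are the classes of Table 1. Throughout the interval from $\mathcal C_{TH}$ to $\mathcal R_\varepsilon$, the equivalence fails and full consistency is co-NP-hard.

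We have not obtained an explicit list for the equivalence of FC and RE alone, or for classes containing neither $x\oplus y$ nor its negation. Corollary 1 shows that such lists must include classes that are not DNF-classes.
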